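\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\DeclareMathOperator{\ColNorm}{ColNorm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\alg}{\texttt{R2RILS}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Rank $2r$ iterative least squares with an overestimated rank: implicit nuclear norm minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \alg{} algorithm of Bauch, Nadler and Zilber completes a matrix of known rank by solving a sequence of unpenalized least squares problems. We ask what it computes when its target rank $r$ is so large that the observations can be fitted in many ways, and show that it then minimizes the nuclear norm. Suppose that each row and column has at most $\Delta<r/2$ observed entries. For almost all data and almost every initial guess, if \alg{} converges to a fixed point that fits the observations, then the nuclear norm of the limit is at most $r/(r-2\Delta)$ times the smallest possible. It is exactly the smallest if the limit has rank below $r$. No method that returns a rank $r$ completion can improve the order of this bound. Conversely, for $r>3\Delta$, \alg{} converges from an open set of initial guesses to a completion of least nuclear norm among those of rank at most $r$. These results need no incoherence, random sampling or small initialization.
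\end{abstract}

\section{Introduction}

Let $X$ be an $m\times n$ matrix that holds observed values on a set $\Omega\subset[m]\times[n]$ and zeros elsewhere. A \emph{completion} of $X$ is a matrix that agrees with it on $\Omega$. There are two standard ways to look for a completion of low rank. The first is to solve the convex problem
\begin{equation}\label{eq:nu}
\nu(X)=\min\{\|Z\|_*:\ Z\text{ is a completion of }X\},
\end{equation}
where $\|Z\|_*$ is the nuclear norm \cite{CR09,CP10,Chen15}. The second is to fix a target rank $r$ and fit factors with $r$ columns to the data.

The \alg{} algorithm \cite{BNZ21} is of the second kind. In the simulations of \cite{BNZ21} it recovers matrices from far fewer entries than (\ref{eq:nu}) requires, and its convergence is proved there for a fully observed matrix of rank one. Later works derived guarantees at any rank for related Gauss--Newton methods \cite{ZN22,LHLZ,CLY26}. All of these analyses take the target rank to be the true one.

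In this work the target rank is too large. Once $r$ exceeds the number of observations in each row and column, the very first iteration of \alg{} fits the data exactly, and so does every later one. The least squares objective is then identically zero, yet the iterates keep moving. Which completion do they select? We are not aware of earlier work on this question. The closest observation is by Zilber and Nadler \cite{ZN22}, who show that minimal norm least squares solutions keep the factors of their \texttt{GNMR} method nearly balanced, and who liken this choice to a norm regularizer.

The same question has been studied at length for gradient descent. Gunasekar et al.\ \cite{Gun17} conjectured that if gradient flow on a full size factorization converges to an exact fit, then in the limit of vanishing initialization this fit has minimal nuclear norm. They proved this for commuting measurements. In general the conjecture is false, even for matrix completion \cite{LLL21}.

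Another line of work considers factorized problems in which the convex objective appears explicitly. There, rank deficient local minimizers are globally optimal \cite{BM05,JBAS10}. Under a restricted isometry property, sharp conditions for the absence of spurious solutions are known \cite{OPY,MZ26}, but this property fails in matrix completion. Two ideas that we borrow come from other problems. For semidefinite programs with a fixed diagonal, Mei et al.\ \cite{MMMO17} bound the suboptimality of local optima by projecting rank one directions onto the tangent space. For phase retrieval, McRae \cite{McR} combines overparametrization with dual certificates.

\paragraph{Our Contributions.}
We prove that \alg{} has the implicit bias that was conjectured for gradient descent, with no limit of small steps or small initialization. For generic data, almost every run that converges to a fixed point fitting the observations solves (\ref{eq:nu}) up to a factor $r/(r-2\Delta)$, where $\Delta$ bounds the number of observations per row and column. It solves (\ref{eq:nu}) exactly if its limit has rank below $r$, or if $r\ge\min(m,n)$ (Theorem \ref{thm:bias}). The factor does not depend on the size of the matrix. Conversely, every local minimizer of the rank constrained problem gives a stable fixed point, near which \alg{} converges (Theorem \ref{thm:local}). No uniqueness or strict complementarity is assumed.

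Two further results complete the picture. The order $\Delta/r$ of the excess nuclear norm is optimal (Theorem \ref{thm:sharp}). Moreover, with a large target rank \alg{} inherits both the successes and the failures of the convex problem (Theorem \ref{thm:recovery}).

We do not prove that \alg{} converges from a random initial guess. Like the conjecture of \cite{Gun17} and Corollary 1 of \cite{BNZ21}, Theorem \ref{thm:bias} describes the runs that do converge. Its genericity assumption holds under any noise that has a density, but it does not cover noise-free low rank data.

\section{The \alg{} Algorithm with a Large Target Rank}\label{sec:alg}

Throughout, $m,n\ge3$, and every row and column contains at least one and at most $\Delta$ observed entries, where $\Delta\geq2$. Let $\R^\Omega$ be the space of matrices that vanish outside $\Omega$, and let $P_\Omega$ be the projection onto it. We assume $X\neq0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\op$ for the spectral norm.

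Pairs of factors are stacked into $(m+n)\times r$ matrices, such as $w=(U;V)$ and $y=(y_U;y_V)$. The observed product and its derivative are
\[
q(w)=P_\Omega(UV^\top),\qquad J_wy=P_\Omega(y_UV^\top+Uy_V^\top).
\]
Let $\cS$ be the set of those $w$ whose columns $u_1,\dots,u_r$ and $v_1,\dots,v_r$ are unit vectors. It is a product of spheres. Given $w\in\cS$, one iteration of \alg{} consists of two steps.

\medskip\noindent
{\bf Step I.} Among the minimizers of $\|J_wy-X\|$, let $\tilde w=(\tilde U;\tilde V)$ be the one of least norm. The interim estimate is $\hat X(w)=\tilde UV^\top+U\tilde V^\top$.

\noindent
{\bf Step II.} Replace $w$ by
\[
F(w)=\Big(\ColNorm\big(U+\ColNorm(\tilde U)\big);\ \ColNorm\big(V+\ColNorm(\tilde V)\big)\Big).
\]
Here $\ColNorm$ divides each column by its length, and $F(w)$ is undefined if one of these lengths is zero. We write $w_{t+1}=F(w_t)$ and $\hat X_t=\hat X(w_t)$.

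\vspace{1em}\noindent
{\bf The Multiplier.}
For $L\in\R^\Omega$, the corresponding calligraphic letter denotes the symmetric matrix
\[
\cL=\begin{pmatrix}0&L\\L^\top&0\end{pmatrix},\qquad\text{so that}\quad J_w^*L=\cL w,\quad \langle y,\cL y\rangle=2\langle L,q(y)\rangle .
\]
We call $w$ \emph{regular} if $J_w$ maps onto $\R^\Omega$. At a regular point, $\hat X(w)$ is a completion and
\begin{equation}\label{eq:L}
\tilde w=\cL w,\qquad L=L(w)=(J_wJ_w^*)^{-1}X .
\end{equation}
If $r\ge\Delta$, then almost every $w\in\cS$ is regular. Indeed, for almost every $V$ any set of at most $\Delta$ rows is linearly independent, and then $LV=0$ forces $L=0$.

\vspace{1em}\noindent
{\bf Relation to Reweighted Least Squares.}
By Eq.~(\ref{eq:L}), $\hat X(w)=UU^\top L+LVV^\top$. This has the form of a harmonic mean reweighted least squares step \cite{KS18}; see \cite{KMS26} for its use in nuclear norm minimization. In those methods the weights are computed from a smoothed SVD of the last estimate, and are designed for a given penalty. In \alg{} the weights $UU^\top$ and $VV^\top$ evolve by Step II, and no penalty is specified.

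\vspace{1em}\noindent
{\bf Limits.}
A fixed point $w$ of $F$ is \emph{interpolating} if $\hat X(w)$ is a completion. We say that a run \emph{has limit $Z$} if $w_t$ converges to an interpolating fixed point $w$ with $\hat X(w)=Z$. The output rule of \cite{BNZ21} selects the rank $r$ truncation of $\hat X_t$ with the smallest observed error. For large $r$ all iterations tie under this rule, so we study the limit instead.

\section{Theoretical Analysis}\label{sec:theory}

Lemma \ref{lem:fixed} describes the fixed points, and Lemma \ref{lem:jac} reduces their stability to a symmetric eigenvalue problem. Lemma \ref{lem:stable} then shows that unless a fixed point is unstable, its multiplier is an exact or approximate dual certificate for (\ref{eq:nu}). The theorems are stated after these lemmas.

\begin{lemma}\label{lem:fixed}
If $X$ is a regular value of $q$, then every interpolating fixed point is regular. At a regular fixed point there is a matrix $D=\diag(d_1,\dots,d_r)$ with positive diagonal such that
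\[
\tilde w=\cL w=wD,\qquad \hat X(w)=2UDV^\top .
\]
\end{lemma}

\begin{proof}
At a fixed point, $\tilde U=UD_1$ and $\tilde V=VD_2$ with positive diagonal matrices $D_1,D_2$. If it is interpolating, then $X=q(w')$ for $w'=(U(D_1+D_2);V)$. The maps $J_{w'}$ and $J_w$ have the same range, which proves the first claim. At a regular point, Eq.~(\ref{eq:L}) shows that the $k$-th diagonal entries of $D_1$ and $D_2$ both equal $u_k^\top Lv_k$.
\end{proof}

The map $F$ is analytic near a regular fixed point $w$. We call $w$ \emph{unstable} if $F'(w)$ has a real eigenvalue larger than one. Let $\Pi$ be the orthogonal projection onto $\ker J_w$. Let $N$ be the orthogonal projection onto the tangent space of $\cS$ at $w$; it removes from the $k$-th column its components along $(u_k;0)$ and $(0;v_k)$. Define
\[
Ry=yD,\qquad By=\tfrac12N\big(y+\cL yD^{-1}\big).
\]

\begin{lemma}\label{lem:jac}
At a regular fixed point, $B$ is self-adjoint and $F'(w)=R^{-1}N\Pi BR$ on the tangent space. The point $w$ is unstable if and only if $\langle y,By\rangle>\|y\|^2$ for some $y\in\ker J_w$.
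\end{lemma}

\begin{proof}
The span of $(u_k;0)$ and $(0;v_k)$ is invariant under $\cL$. Hence the self-adjoint operators $N$, $R$ and $y\mapsto\cL y$ commute, and $B$ is self-adjoint.

Perturb $w$ in a tangent direction $y$, and let $\tilde y$ and $\dot L$ be the derivatives of $\tilde w$ and $L$. We differentiate $J_w\tilde w=X$ and $\tilde w=\cL w$. Since $J_y(wD)=J_w(yD)$, this gives
\[
J_w(\tilde y+yD)=0,\qquad \tilde y=\cL y+J_w^*\dot L .
\]
The range of $J_w^*$ is orthogonal to $\ker J_w$, so $\tilde y+yD=\Pi(\cL y+yD)=2\Pi BRy$. Differentiating the two normalizations of Step II yields
\[
F'(w)y=\tfrac12N(y+\tilde yD^{-1})=R^{-1}N\Pi BRy .
\]
A product of two operators keeps its nonzero eigenvalues when the order is reversed. Therefore $F'(w)$, $N\Pi B$, $\Pi BN=\Pi B$ and $\Pi B\Pi$ have the same nonzero eigenvalues. The last operator is self-adjoint, and the criterion follows.
\end{proof}

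The approximation factor in our results is
\[
\theta_r=\begin{cases}1,& r\ge\min(m,n),\\ r/(r-2\Delta),&2\Delta<r<\min(m,n),\\ \infty,&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:stable}
Let $w$ be a regular fixed point that is not unstable, and let $Z=\hat X(w)$. Then $D=dI$ for some $d>0$, and $U^\top U=V^\top V$. The number $\lambda=\|L\|_\op/d$ satisfies
\[
\|Z\|_*\le\lambda\,\nu(X),\qquad 1\le\lambda\le\theta_r .
\]
If $\rank Z<r$, then $\lambda=1$.
\end{lemma}

\begin{proof}
Suppose that $d_i\ne d_j$. Then $(u_i,v_i)$ and $(u_j,v_j)$ are singular pairs of $L$ with different singular values, so $u_i\perp u_j$ and $v_i\perp v_j$. Let $y$ have $i$-th column $(u_j;v_j)$, $j$-th column $-(u_i;v_i)$, and zeros elsewhere. Then $J_wy=0$, $Ny=y$ and
\[
\langle y,By\rangle=2+\frac{d_i}{d_j}+\frac{d_j}{d_i}>4=\|y\|^2 ,
\]
contrary to Lemma \ref{lem:jac}. Hence $D=dI$, $\lambda\ge1$, and $dU^\top U=U^\top LV=dV^\top V$. Since $L$ vanishes outside $\Omega$, every completion $Z'$ satisfies
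\[
\|Z\|_*\le 2dr=\langle L/d,Z\rangle=\langle L/d,Z'\rangle\le\lambda\|Z'\|_* .
\]

Assume now that $\lambda>1$, and let $x$ be a unit vector with $\cL x=\lambda d\,x$. It is orthogonal to all $(u_k;0)$ and $(0;v_k)$, as these lie in the sum of the eigenspaces for $\pm d$. Therefore
\begin{equation}\label{eq:Bx}
B(xg^\top)=\tfrac{1+\lambda}2\,xg^\top\quad\text{for all }g\in\R^r,\qquad B\succeq\tfrac{1-\lambda}2I .
\end{equation}
If $\rank Z<r$, then $U^\top U=V^\top V$ is singular, so $wg=0$ for some $g\ne0$. In that case $xg^\top\in\ker J_w$, and $w$ is unstable by Eq.~(\ref{eq:Bx}). Thus $\rank Z=r$. The matrix $L$ then has $r$ singular values equal to $d$ and a larger one, so $r<\min(m,n)$.

It remains to bound $\lambda$ when $r>2\Delta$. View $\Omega$ as a bipartite graph on the $m+n$ rows of $w$. Let $H_i$ be the orthogonal projection of $\R^r$ onto the orthogonal complement of the rows of $w$ adjacent to row $i$. Its rank is at least $r-\Delta$. Hence $\sum_ix_i^2H_i$ has a unit eigenvector $g$ with eigenvalue $\tau\ge1-\Delta/r$. Let $y$ have rows $\tau^{-1/2}x_i(H_ig)^\top$. Then $J_wy=0$, $\|y\|=1$, and $\|y^\top x\|^2=\tau$. By Lemma \ref{lem:jac} and Eq.~(\ref{eq:Bx}),
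\[
1\ge\langle y,By\rangle\ge\tau\,\frac{1+\lambda}2+(1-\tau)\,\frac{1-\lambda}2=\frac{1+\lambda(2\tau-1)}2 .
\]
Thus $\lambda\le1/(2\tau-1)\le r/(r-2\Delta)$.
\end{proof}

We can now state the main results. The first identifies the limits of \alg{} from a generic initial guess, wherever in $\cS$ that guess lies.

\begin{theorem}\label{thm:bias}
Let $r>\Delta$. For almost every $X\in\R^\Omega$ and almost every $w_1\in\cS$, all iterates are defined and every $\hat X_t$ is a completion. If the run has a limit $Z$, then its limiting fixed point is regular and not unstable, $\hat X_t\to Z$, and
\[
\|Z\|_*\le\theta_r\,\nu(X).
\]
If $\rank Z<r$ or $r\ge\min(m,n)$, then $Z$ is a completion of minimal nuclear norm.
\end{theorem}

The second theorem is a converse. Its hypothesis on $X$ holds almost everywhere, by Sard's theorem.

\begin{theorem}\label{thm:local}
Let $r>3\Delta$ or $r\ge\min(m,n)$, and let $X$ be a regular value of $q$. Let $Z_*$ be a local minimizer of the nuclear norm among the completions of rank at most $r$. Then there is a fixed point $w_*$ with $\hat X(w_*)=Z_*$ and the following property. Given any neighborhood of $w_*$, every run that starts close enough to $w_*$ stays in this neighborhood and has a limit $Z$ with $\|Z\|_*=\|Z_*\|_*$.
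\end{theorem}

For such $r$, completions of rank at most $r$ exist: if $r\geq\Delta$, take a generic $V$ and solve for the rows of $U$. They form a closed set, so one of them has least nuclear norm, and Theorem \ref{thm:local} applies to it. In particular, the convergent runs in Theorem \ref{thm:bias} have positive measure.

\begin{remark}
Near-optimality can be checked during a run, whether or not it converges. At any regular $w\in\cS$ we have $\|\hat X(w)\|_*\le\sqrt{2r}\,\|\tilde w\|$ and $\|\tilde w\|^2=\langle L,X\rangle\le\|L\|_\op\,\nu(X)$. Hence
\[
\|\hat X(w)\|_*\le\frac{\sqrt{2r}\,\|L\|_\op}{\|\tilde w\|}\,\nu(X).
\]
Along the convergent runs of Theorem \ref{thm:bias}, this factor tends to the number $\lambda$ of Lemma \ref{lem:stable}.
\end{remark}

For $r\geq3\Delta$ we have $\theta_r\le1+6\Delta/r$. The next theorem shows that no method whose output has rank $r$ can do better by more than a constant factor in the excess.

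\begin{theorem}\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. For all integers $r\ge\Delta\ge5$ there are a pattern $\Omega$ with at most $\Delta$ entries per row and column, and a nonempty open set of data $X$, for which every completion $Z$ of rank at most $r$ satisfies $\|Z\|_*>(1+c\Delta/r)\,\nu(X)$.
\end{theorem}

Finally, we consider recovery of a matrix $X_0$ of rank $r_0$, with compact SVD $U_0\Sigma V_0^\top$, from the data $X=P_\Omega X_0+\Xi$. Let
\[
\gamma=\inf\{\|Y\|_\op:\ Y\in\R^\Omega,\ YV_0=U_0,\ Y^\top U_0=V_0\}\in[1,\infty].
\]
By convex duality, $X_0$ solves (\ref{eq:nu}) for its own noise-free data exactly when $\gamma=1$. For $m=n$, the matrix $X_0$ is $\mu$-incoherent if all rows of $U_0$ and $V_0$ have squared norm at most $\mu r_0/n$.

\begin{theorem}\label{thm:recovery}
(a) Let $r>\Delta$ and $\gamma>\theta_r$. There is $\delta>0$, depending only on $X_0$, $\Omega$ and $r$, such that for almost every $\Xi\in\R^\Omega$ and almost every $w_1$, any limit $Z$ satisfies $\|Z-X_0\|\ge\delta$.

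(b) There is an absolute constant $C$ for which the following holds. Let $X_0\in\R^{n\times n}$ be $\mu$-incoherent, let the entries be observed independently with probability $p\ge C\mu r_0\log^2(n)/n$, and let $r\ge68\,r_0np$. With probability at least $1-n^{-3}$ over $\Omega$, for almost every $\Xi\in\R^\Omega$ and almost every $w_1$, any limit $Z$ satisfies
\[
\|Z-X_0\|\le43\sqrt{n/p}\;\|\Xi\| .
\]
\end{theorem}

\begin{remark}
The bound in (b) has the same order as that of Cand\`es and Plan \cite{CP10} for the convex problem. It does not involve the condition number. For bounded $\mu$ and $r_0$, it allows a target rank of order $\log^2n$.

Part (a) shows the price of not knowing the rank. Let $V_{0,i}$ consist of the rows of $V_0$ that are observed in row $i$. The equation $YV_0=U_0$ gives $\gamma\ge\|e_i^\top U_0\|/\|V_{0,i}\|_\op$. So a single heavy row, observed only in light columns, keeps the limits away from $X_0$, however small the noise and however good the initial guess. This is in contrast to the recovery of power-law matrices at the correct rank reported in \cite{BNZ21}.
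\end{remark}

Theorems \ref{thm:local}, \ref{thm:sharp} and \ref{thm:recovery} are proved in Appendices \ref{app:local}, \ref{app:sharp} and \ref{app:recovery}. For Theorem \ref{thm:bias} we follow the saddle avoidance scheme of \cite{Lee19}. That scheme assumes a local diffeomorphism, whereas $F$ is not defined everywhere and its derivative can be singular. The next lemma, proved in Appendix \ref{app:nonsing}, is the substitute.

\begin{lemma}\label{lem:nonsing}
Let $r>\Delta$. Let $\mathcal G\subset\cS$ be the open set of regular points at which $F$ is defined and has an invertible derivative. For almost every $X$, the set $\mathcal G$ has full measure.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Let $X$ be a regular value of $q$ for which Lemma \ref{lem:nonsing} holds. On $\mathcal G$ the map $F$ is a local diffeomorphism, so preimages in $\mathcal G$ of null sets are null. By induction, almost every orbit stays in $\mathcal G$ forever and avoids any prescribed null set. This proves the first claim.

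Next we show that an unstable fixed point $w$ has an open neighborhood $\mathcal O$ such that the set $\mathcal O^+$ of points whose orbit never leaves $\mathcal O$ is null. Work in a chart, and split vectors as $z=z^u+z^s$ along the invariant subspaces of $F'(w)$ for the eigenvalues of modulus $>1$ and $\le1$. Choose norms such that $F'(w)$ expands $z^u$ by at least $a$ and expands $z^s$ by at most $b$, where $a>b>1$. Take $\epsilon<(a-b)/2$, and a bounded $\mathcal O$ on which $F-F'(w)$ is $\epsilon$-Lipschitz in the maximum of the two norms. Suppose that the difference of two points of $\mathcal O$ satisfies $\|z^u\|\ge\|z^s\|$. Then so does the difference of their images, and $\|z^u\|$ grows by a factor of at least $a-\epsilon>1$. Hence the Borel set $\mathcal O^+$ meets each translate of the unstable subspace in at most one point. By Fubini's theorem it is null.

Countably many of these neighborhoods cover all unstable fixed points. An orbit that converges to such a point enters one of the corresponding sets $\mathcal O^+$, so almost no orbit does. By Lemma \ref{lem:fixed}, an interpolating fixed point is regular, and thus $\hat X(\cdot)$ is continuous there. The remaining claims follow from Lemma \ref{lem:stable}.
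\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

The fixed points need not be isolated or form a manifold, so linearization is not enough. We construct an analytic Lyapunov function and then use the {\L}ojasiewicz inequality as in \cite{AMA05}.

\vspace{1em}\noindent
{\bf The fixed point.}
Multiplying $X$ by a positive number does not change $F$, so we assume $\|Z_*\|_*=2r$. Recall that $\|W_UW_V^\top\|_*\le\frac12\|W\|^2$, with equality if $W_U^\top W_U=W_V^\top W_V$ \cite{RFP10}. Take such a balanced factorization $W_*$ of $Z_*$ with $r$ columns. Every symmetric matrix is orthogonally similar to one with constant diagonal. After multiplying $W_*$ on the right by an orthogonal matrix, we thus have $W_*=\sqrt2\,w_*$ with $w_*\in\cS$.

The point $W_*$ is a local minimizer of $\frac12\|W\|^2$ subject to $q(W)=X$, and $J_{W_*}$ is onto. Hence there is $L_*\in\R^\Omega$ with
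\[
\cL_*w_*=w_*,\qquad \langle y,\cL_*y\rangle\le\|y\|^2\quad\text{for all }y\in\ker J_{w_*}.
\]
Since $J_{w_*}w_*=q(W_*)=X$, the point $w_*$ is a regular fixed point with $L(w_*)=L_*$, $D=I$ and $\hat X(w_*)=Z_*$. Let $N,\Pi,B$ refer to $w_*$, and put $A=N\Pi N$. On $\ker N$ we have $I+\cL_*\succeq0$, so $B\preceq\frac12(I+\cL_*)$. Thus $w_*$ is not unstable, and Lemma \ref{lem:stable} gives $\|L_*\|_\op\le\theta_r<3$. With $\kappa=(3-\|L_*\|_\op)/2\in(0,1]$,
\begin{equation}\label{eq:AB}
F'(w_*)=AB,\qquad 0\preceq A\preceq I,\qquad I+B\succeq\kappa I,\qquad \tfrac12(3I+\cL_*)\succeq\kappa I .
\end{equation}

For $w\in\cS$ near $w_*$, write $\tilde w=wC+\xi$ with $C=\diag(u_k^\top Lv_k)$. Then $\xi=\xi(w)$ is tangent to $\cS$ at $w$. Define
\[
\Phi(w)=\|\tilde w\|^2=2\|C\|^2+\|\xi\|^2,\qquad E(w)=\Phi(w)+\|\xi\|^2-2r .
\]
These functions are analytic near $w_*$, and $E(w_*)=0$. All asymptotic notation below refers to $w\to w_*$.

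\vspace{1em}\noindent
{\bf The function $E$ decreases.}
Since $C\to I$, Step II gives
\begin{equation}\label{eq:step}
F(w)-w=\tfrac12\xi+o(\|\xi\|).
\end{equation}
In particular $\xi'(w_*)=2(AB-I)$. As $\xi$ is continuously differentiable, Eq.~(\ref{eq:step}) implies
\begin{equation}\label{eq:xiplus}
\xi(F(w))=AB\xi+o(\|\xi\|).
\end{equation}
By Eq.~(\ref{eq:L}), $\Phi(w)=\max_{L\in\R^\Omega}\{2\langle L,X\rangle-\|\cL w\|^2\}$. Its Euclidean gradient is therefore $-2\cL^2w=-2(wC^2+\xi C+\cL\xi)$. Projecting onto the tangent space, the gradient on $\cS$ is
\begin{equation}\label{eq:grad}
\nabla\Phi(w)=-4B\xi+o(\|\xi\|).
\end{equation}
We apply the trapezoid rule along the geodesic from $w$ to $F(w)$; its error is $O(\|\xi\|^3)$. By Eqs.~(\ref{eq:step})--(\ref{eq:grad}),
\[
\Phi(F(w))-\Phi(w)=-\langle\xi,B\xi\rangle-\langle B\xi,AB\xi\rangle+o(\|\xi\|^2).
\]
Since $A^2\preceq A$, we also have $\|\xi(F(w))\|^2\le\langle B\xi,AB\xi\rangle+o(\|\xi\|^2)$. Adding the two relations, near $w_*$,
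\begin{equation}\label{eq:descent}
E(F(w))-E(w)\le-\langle\xi,(I+B)\xi\rangle+o(\|\xi\|^2)\le-\tfrac\kappa2\|\xi\|^2 .
\end{equation}

\vspace{1em}\noindent
{\bf The function $E$ is nonnegative.}
Let $W=(w+\frac12\xi C^{-1})(2C)^{1/2}$, which tends to $W_*$. Using $J_w(wC+\xi)=X$,
\[
q(W)=X+\tfrac12P_\Omega(\xi_UC^{-1}\xi_V^\top),\qquad \tfrac12\|W\|^2=2\tr C+\tfrac14\|\xi\|^2+o(\|\xi\|^2).
\]
As $q$ is a submersion at $W_*$, there is $W'$ with $q(W')=X$ and $\|W'-W\|=O(\|\xi\|^2)$. The function $\mathcal H(W)=\frac12\|W\|^2-\langle L_*,q(W)-X\rangle$ has zero gradient at $W_*$, so $\mathcal H(W)=\mathcal H(W')+o(\|\xi\|^2)$. By local minimality, $\mathcal H(W')\ge2r$. Hence
\[
2\tr C\ge2r+\tfrac14\langle\xi,(\cL_*-I)\xi\rangle+o(\|\xi\|^2).
\]
We insert this into the identity $E=2\|C-I\|^2+4(\tr C-r)+2\|\xi\|^2$. By Eq.~(\ref{eq:AB}), near $w_*$,
\begin{equation}\label{eq:lower}
E(w)\ge2\|C-I\|^2+\tfrac12\langle\xi,(3I+\cL_*)\xi\rangle+o(\|\xi\|^2)\ge2\|C-I\|^2+\tfrac\kappa2\|\xi\|^2 .
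\end{equation}

\vspace{1em}\noindent
{\bf Convergence.}
The {\L}ojasiewicz inequality for the analytic function $E$ states that $|E|^\vartheta=O(\|\nabla E\|)$ near $w_*$, for some $\vartheta\in(0,1)$. By Eq.~(\ref{eq:grad}), $\|\nabla E\|=O(\|\xi\|)$, and so $E^\vartheta=O(\|\xi\|)$. By concavity and Eqs.~(\ref{eq:step}) and (\ref{eq:descent}), there is $c>0$ such that
\[
E(w)^{1-\vartheta}-E(F(w))^{1-\vartheta}\ge(1-\vartheta)\,\frac{E(w)-E(F(w))}{E(w)^\vartheta}\ge c\,\|F(w)-w\|
\]
whenever $w$ is near $w_*$ and $E(w)>0$. If $E(w)=0$, then $w$ is a fixed point by Eq.~(\ref{eq:lower}). So, as long as an orbit stays near $w_*$, its length is at most $E(w_1)^{1-\vartheta}/c$. This bound tends to zero as $w_1\to w_*$. Hence an orbit that starts close enough never leaves the given neighborhood, and it converges. At its limit $\xi=0$ by Eq.~(\ref{eq:step}), so $E=0$, and $C=I$ by Eq.~(\ref{eq:lower}). The limit is thus a regular fixed point with $D=I$. Its factors are balanced, so its matrix has nuclear norm $2r=\|Z_*\|_*$. \qed

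\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Let $h=\lfloor\Delta/5\rfloor$. There are arbitrarily large $3$-regular graphs whose Laplacian has a spectral gap bounded below by an absolute constant \cite{HLW06}. Fix such a graph on $[k]$, with $k\ge8r/h$. Let $n=k^2h$, and divide an $n\times n$ matrix into $h\times h$ blocks, with block rows and block columns indexed by $[k]^2$. In block row $i=(a,b)$ we observe
\begin{itemize}
\item the block $I_h$ in column $(a,b)$, and in the columns $(a,b')$ with $b'$ adjacent to $b$;
\item the block $0$ in column $(b,a)$, if $a\ne b$.
\end{itemize}
The pattern is symmetric and has at most $5h$ entries per row. Every completion has trace $n$. Placing $I_h$ wherever the first indices agree, and $0$ elsewhere, gives a positive semidefinite completion. Hence $\nu(X)=n$.

Let $Z=UV^\top$ be a completion, where $U$ and $V$ have $r$ columns and $\|U\|^2=\|V\|^2=\|Z\|_*=(1+\eta)n$. Put $P=(U+V)/2$ and $Q=(U-V)/2$, with $h\times r$ blocks $P_i$ and $Q_i$. For every observed block,
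\begin{equation}\label{eq:PQ}
P_iP_j^\top-Q_iQ_j^\top=\tfrac12(Z_{ij}+Z_{ji}^\top)=X_{ij}.
\end{equation}
Taking the trace gives $\|P\|^2-\|Q\|^2=n$, so $\|Q\|^2=\eta n/2$. Below, $C_1,C_2,C_3$ are absolute constants.

The matrix $O_i=(I+Q_iQ_i^\top)^{-1/2}P_i$ has orthonormal rows, and $\|O_i-P_i\|\le\|Q_i\|$ because $\sqrt{1+\sigma^2}-1\le\sigma$ for $\sigma\geq0$. If $i=(a,b)$ and $j=(a,b')$ with $b,b'$ adjacent, Eq.~(\ref{eq:PQ}) gives $\|P_i-P_j\|=\|Q_i-Q_j\|$. Let $\bar P_a$ and $M_a$ be the averages of $P_{(a,b)}$ and $O_{(a,b)}$ over $b$. By the spectral gap, $\sum_{a,b}\|P_{(a,b)}-\bar P_a\|^2\le C_1\eta n$. Consequently,
\begin{equation}\label{eq:var}
n-k\sum_a\|M_a\|^2=\sum_{a,b}\|O_{(a,b)}-M_a\|^2\le\sum_{a,b}\|O_{(a,b)}-\bar P_a\|^2\le C_2\eta n .
\end{equation}
If $i=(a,b)$ and $j=(b,a)$ with $a\ne b$, then $P_iP_j^\top=Q_iQ_j^\top$, and hence $\|O_iO_j^\top\|\le\|Q_i\|$. Since $\|M_b\|_\op\le1$,
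\[
\|M_aM_b^\top\|\le\|M_a-O_i\|+\|M_b-O_j\|+\|Q_i\|,\qquad\text{so}\qquad\sum_{a\ne b}\|M_aM_b^\top\|^2\le C_3\eta n .
\]

Suppose that $C_2\eta\le\frac12$. Then $\sum_a\|M_a\|^2\ge kh/2$ by Eq.~(\ref{eq:var}). As in the Welch bound \cite{Wel74},
\[
\sum_{a,b}\|M_aM_b^\top\|^2=\Big\|\sum_aM_a^\top M_a\Big\|^2\ge\frac1r\Big(\sum_a\|M_a\|^2\Big)^2\ge\frac{nh}{4r}.
\]
The terms with $a=b$ contribute at most $kh\le nh/(8r)$, so $\eta\ge h/(8C_3r)$. If instead $C_2\eta>\frac12$, then $\eta>h/(2C_2r)$. In both cases $\eta\ge2c\Delta/r$ for an absolute constant $c>0$. The least nuclear norm of a completion of rank at most $r$ is lower semicontinuous in $X$, and $\nu$ is continuous. So the claimed inequality holds on a neighborhood of $X$. \qed

\section{Proof of Theorem \ref{thm:recovery}}\label{app:recovery}

By Theorem \ref{thm:bias} we may assume that the limiting fixed point satisfies Lemma \ref{lem:stable}. Put $W=\sqrt{2d}\,w$, and in this appendix write $L$ for the multiplier divided by $d$. Then
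\begin{equation}\label{eq:cert}
Z=W_UW_V^\top,\qquad\|W\|^2=2\|Z\|_*,\qquad\cL W=W,\qquad\|L\|_\op\le\theta_r .
\end{equation}

\begin{proof}[Proof of part (a)]
By compactness, the matrices $Z$ that satisfy Eq.~(\ref{eq:cert}) for some $W$ and some $L\in\R^\Omega$ form a closed set. Suppose that it contains $X_0$. The equation $\cL W=W$ forces $W$ to be balanced, so $W=(U_0;V_0)\Sigma^{1/2}O$ for a matrix $O$ with orthonormal rows. Then $LV_0=U_0$ and $L^\top U_0=V_0$, which contradicts $\gamma>\theta_r$. We let $\delta$ be the distance from $X_0$ to this set.
\end{proof}

For part (b), let $T$ be the tangent space at $X_0$ to the matrices of rank $r_0$. We use the following result, established in \cite[Section 5]{Chen15}. If $C$ is large enough, then with probability at least $1-n^{-10}$ the operator $p^{-1}P_TP_\Omega P_T-P_T$ has norm at most $\frac12$, and there is $Y\in\R^\Omega$ with $\|P_TY-U_0V_0^\top\|\le\frac1{4n}$ and $\|P_{T^\perp}Y\|_\op\le\frac12$.

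\begin{lemma}\label{lem:cert}
With probability at least $1-n^{-3}$, the following hold.
\begin{enumerate}
\item[(i)] Each row and column has between $1$ and $2np$ observed entries, and $\|P_\Omega H\|^2\ge\frac p2\|H\|^2$ for all $H\in T$.
\item[(ii)] There is $Y\in\R^\Omega$ with $P_TY=U_0V_0^\top$ and $\|P_{T^\perp}Y\|_\op\le\frac34$.
\item[(iii)] For every $M\in\R^{r_0\times r_0}$ with $\|M\|_\op\le1$ there is $Y_M\in\R^\Omega$ with $P_TY_M=U_0MV_0^\top$ and $\|Y_M\|_\op\le r_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i) follows from Chernoff's bound and the quoted result. Given $G\in T$, let $H\in T$ solve $p^{-1}P_TP_\Omega H=G$. Then $Y'=p^{-1}P_\Omega H$ satisfies $P_TY'=G$ and $\|Y'\|^2=p^{-1}\langle H,G\rangle\le2n\|G\|^2$. For $\|G\|\le\frac1{4n}$ this gives $\|Y'\|\le\frac14$. Adding such a correction to the quoted certificate proves (ii).

Take a Hadamard matrix of order $s\in[r_0,2r_0)$, and keep its first $r_0$ rows. Consider the $sr_0$ orthogonal matrices $O=\diag(h)S$, where $h$ is a column of this submatrix and $S$ is a cyclic shift. Each $U_0OV_0^\top$ is $\mu$-incoherent with tangent space $T$. By (ii) and a union bound, each has a certificate $Y^O$ of spectral norm one. These matrices satisfy $\sum_O\langle M,O\rangle O=sM$. Put $Y_M=s^{-1}\sum_O\langle M,O\rangle Y^O$. By Cauchy--Schwarz, $\|Y_M\|_\op\le s^{-1}\sum_O|\langle M,O\rangle|\le\sqrt{r_0}\,\|M\|\le r_0$.
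\end{proof}

\begin{proof}[Proof of part (b)]
On the event of Lemma \ref{lem:cert} we have $r\ge34r_0\Delta$, so $\epsilon=\theta_r-1\le1/(16r_0)$. Put
\[
\eta=\|\Xi\|_*,\qquad Q_0=\tfrac1{\sqrt2}(U_0;V_0),\qquad W_0=(U_0;V_0)\Sigma^{1/2},\qquad G=(I-Q_0Q_0^\top)W .
\]
Let $P$ be the orthogonal projection onto the orthogonal complement of the column space of $W$. For every $Y'\in\R^\Omega$,
\begin{equation}\label{eq:noise}
|\langle\cY',WW^\top-W_0W_0^\top\rangle|=2|\langle Y',\Xi\rangle|\le2\eta\|Y'\|_\op .
\end{equation}

First take $Y'=Y_M$ with $M=Q_0^\top PQ_0$. Since $\cY_MQ_0=Q_0M$ and $PW=0$,
\[
\langle\cY_M,W_0W_0^\top\rangle=\|PW_0\|^2,\qquad\langle\cY_M,WW^\top\rangle=\|PG\|^2+\langle\cY_M,GG^\top\rangle .
\]
Hence $\|PW_0\|^2\le(r_0+1)\|G\|^2+2r_0\eta$.

Next take $Y'=L-Y$. We have $\cL W=W$ and $\cY W_0=W_0$. Moreover, $\cL-I\preceq\epsilon P$ and $I-\cY\succeq\frac14(I-Q_0Q_0^\top)$. Thus Eq.~(\ref{eq:noise}) gives
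\[
\tfrac14\|G\|^2-\epsilon\|PW_0\|^2\le\langle I-\cY,WW^\top\rangle-\langle\cL-I,W_0W_0^\top\rangle\le2(2+\epsilon)\eta .
\]
As $\epsilon(r_0+1)\le\frac18$, the two bounds yield $\|G\|^2\le34\eta$.

Let $H=Z-X_0$. Then $P_{T^\perp}H=P_{T^\perp}(G_UG_V^\top)$, so $\|P_{T^\perp}H\|\le\frac12\|G\|^2\le17\eta$. Since $P_\Omega H=\Xi$, claim (i) gives $\|P_TH\|\le18\eta\sqrt{2/p}$. Altogether $\|H\|\le43\eta/\sqrt p$, and $\eta\le\sqrt n\,\|\Xi\|$.
\end{proof}

\section{Proof of Auxiliary Lemma \ref{lem:nonsing}}\label{app:nonsing}

We treat the multiplier as a free variable. Let $G(w,L)$ be the result of Step II with $\tilde w=\cL w$. It is analytic on the open set $\mathcal D\subset\cS\times\R^\Omega$ where no $Lv_k$ is a nonpositive multiple of $u_k$, and no $L^\top u_k$ is a nonpositive multiple of $v_k$. On $\mathcal D$ define
\[
\Theta(w,L)=\big(G(w,L),\ J_wJ_w^*L\big),\qquad J_wJ_w^*L=P_\Omega(UU^\top L+LVV^\top).
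\]
Over the regular points, which have full measure, $X=J_wJ_w^*L$ is a smooth change of variables. In the variables $(w,X)$ the map $\Theta$ reads $(F(w),X)$. By Fubini's theorem, it suffices to show that $\Theta'$ is invertible almost everywhere on $\cS\times\R^\Omega$.

The complement of $\mathcal D$ is semialgebraic of codimension at least two. Indeed, $u_k=-Lv_k/\|Lv_k\|$ imposes $m-1\ge2$ conditions. If $v_k$ has no zero entry, then $Lv_k=0$ imposes $m$ conditions on $L$. Having a zero entry is one condition on $v_k$, and $Lv_k=0$ then still imposes at least one on $L$. The same applies to $L^\top u_k$. Hence $\mathcal D$ is connected and has full measure. By analyticity, we need only one point at which $\Theta'$ is injective.

\vspace{1em}\noindent
{\bf Choice of the point.}
Assume without loss of generality that $(1,1)\in\Omega$, and take $L=e_1e_1^\top$. Choose a generic subspace of $\R^{n-1}$ of dimension $h=\min(\Delta,n-1)\ge2$. No nonzero vector with at most $\Delta$ nonzero entries is orthogonal to it. Since $r>h$, this subspace is spanned by $r$ unit vectors $v'_k$ whose sum is zero. To obtain them, take the vertices of a centered regular simplex of dimension $h$ or $h-1$, according to the parity of $r-h$, and add antipodal pairs. Choose $u'_k\in\R^{m-1}$ in the same way, and let $U',V'$ be the matrices with these columns. For $c\in(0,1)$ and $s=\sqrt{1-c^2}$, put
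\[
u_k=(c;su'_k),\qquad v_k=(c;sv'_k).
\]
Then $Lv_k=ce_1$ and $L^\top u_k=ce_1$, so $(w,L)\in\mathcal D$. The matrices
\[
K_U=UU^\top=\diag(rc^2,s^2U'U'^\top),\qquad K_V=VV^\top=\diag(rc^2,s^2V'V'^\top)
\]
are block diagonal.

\vspace{1em}\noindent
{\bf Injectivity.}
Let $(\dot w,\dot L)$ be in the kernel of $\Theta'$. Its second component gives
\begin{equation}\label{eq:ker}
P_\Omega\big(K_U\dot L+\dot LK_V+\dot K_UL+L\dot K_V\big)=0 .
\end{equation}
Let $L'$ be $\dot L$ without its first row and column. The terms $\dot K_UL$ and $L\dot K_V$ vanish in this block. Taking the inner product of this block of Eq.~(\ref{eq:ker}) with $L'$ gives $\|U'^\top L'\|^2+\|L'V'\|^2=0$. Each row of $L'$ has at most $\Delta$ nonzero entries, so $L'=0$.

Let $\ell\in\R^{m-1}$ be the first column of $\dot L$ without its first entry. The derivative of $Lv_k/\|Lv_k\|$ is then $(0;\ell)$. Since the derivative of $G$ vanishes, $\dot u_k+(0;\ell)$ is a multiple of $u_k+e_1$. The multiple is determined by $\dot u_k\perp u_k$, and we get
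\[
\dot u_k=\big(s\,\alpha_k;\ -\ell+(1-c)\,\alpha_ku'_k\big),\qquad\alpha_k=\langle u'_k,\ell\rangle .
\]
Below its first entry, the first column of $\dot K_U=\sum_k(\dot u_ku_k^\top+u_k\dot u_k^\top)$ therefore equals $-rc\,\ell+(c(1-c)+s^2)U'U'^\top\ell$. The same part of $K_U\dot L+\dot LK_V$ is $s^2U'U'^\top\ell+rc^2\ell$. By Eq.~(\ref{eq:ker}), their sum
\[
(1-c)\big[(2+3c)\,U'U'^\top-rc\,I\big]\ell
\]
vanishes at the observed positions of the first column, and $\ell$ is supported on these positions. Choose $c$ so that $rc/(2+3c)$ is not an eigenvalue of any principal submatrix of $U'U'^\top$ or $V'V'^\top$. Then $\ell=0$ and $\dot U=0$. The same argument applies to the first row of $\dot L$ and to $\dot V$. Finally, the $(1,1)$ entry of Eq.~(\ref{eq:ker}) reads $2rc^2\dot L_{11}=0$. Hence the kernel is trivial. \qed

\end{document}
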